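# A Short Proof of the Error Bound for Wasserstein Distributionally Robust Bellman Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman updates of Wasserstein distributionally robust Markov decision processes (MDPs) can be computed by the nested bisection method of Yu, Dai, Xu, Gao and Ho (2023). Their error analysis goes through strong duality and a sensitivity estimate for optimal multipliers. This paper proves the error bound with two convex combinations instead, for every finite order $q\ge1$ and every positive radius. For nonnegative rewards and values, the new bound implies the original one and at least halves the term due to the inner tolerance. We also derive the running time. It has the original form when the inner tolerance is at most the outer one, and for all tolerances if the outer loop is stopped earlier in a way that preserves the original error bound. Short solutions of the $L_1$, $L_2$ and $L_\infty$ subproblems complete the quasi-linear complexity results.

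## 1 Introduction

Distributionally robust MDPs protect a policy against errors in an estimated transition kernel. With Wasserstein ambiguity sets, each Bellman update is a convex program that couples $A$ actions, $N$ sampled kernels and $S$ successor states. Yu et al. (2023) solve it with an outer bisection on the objective value and, for each action, an inner bisection on a multiplier. Their main result (Theorems 4.4 and 4.5 there) bounds the error and the running time of this method.

The difficulty is that the inner bisection is inexact, so the outer one can take a wrong turn. The original proof controls this through the exact value function of the inner problems. It uses strong duality, a bound on the optimal multiplier, Danskin's theorem, a Lipschitz estimate for the dual function, a lower bound on a sum of multipliers obtained by contradiction, and a limiting argument.

This paper constructs a feasible point directly, and needs none of those steps.

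1. For each action, a combination of two points meets the trial objective value, at a cost barely above the number that the algorithm computed.
2. The resulting kernels may slightly exceed the Wasserstein budget. A combination with the sampled kernels, which cost nothing, removes the excess.

The complete error analysis consists of the first two proofs in Appendix A.1. It uses only convexity and the update rules of the algorithm.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the main results, and Section 5 treats the three norms. All proofs are in Appendix A.

**Notation.** We write $[N]=\{1,\dots,N\}$, $(t)_+=\max\{t,0\}$ and $\lg t=\max\{1,\log_2t\}$. The probability simplex in $\mathbb R^S$ is $\Delta_S$, and its vertices are $\boldsymbol e_1,\dots,\boldsymbol e_S$. Running times count operations on real numbers.

## 2 Related Work

Wasserstein distributionally robust MDPs were studied by Yang (2017), and Grand-Clément and Kroer (2021) solve them by a first-order method. Bisection for $s$-rectangular robust Bellman updates appears in Ho et al. (2018). The algorithm analyzed here is due to Yu et al. (2023).

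The closest other analysis is that of Ho et al. (2022, Theorem 1; 2026, Theorem 2). They treat an outer bisection, given an oracle that returns certified upper and lower bounds on each inner problem, and they build such oracles by duality. Their accuracy requirement has the same order of dependence on $A$ and the budget as the bound below. Our proof covers both loops and does not introduce the optimal values of the inner problems.

Both of our devices are classical. Bisecting on a multiplier and combining solutions on opposite sides of a constraint is familiar from Lagrangian relaxation; see Jain and Vazirani (2001), and Everett (1963) for the underlying Lagrangian inequality. Restoring feasibility by moving toward a strictly feasible point is the argument of Robinson (1975). Aravkin et al. (2016, Section 3.2) use a version of it, credited to Renegar, in level-set methods. The contribution here is the observation that these two devices suffice for the entire error analysis.

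## 3 Preliminaries

Fix a state $s$, a value estimate $\boldsymbol v\in\mathbb R^S$, a discount factor $\lambda$ and a radius $\theta>0$. For each action $a\in[A]$, let $\boldsymbol b_a=\boldsymbol r_{sa}+\lambda\boldsymbol v$, where $\boldsymbol r_{sa}$ is the reward vector. The sampled transition probabilities of action $a$ form a point
$$\hat{\boldsymbol p}_a=(\hat{\boldsymbol p}_a^1,\dots,\hat{\boldsymbol p}_a^N)\in\mathcal X:=(\Delta_S)^N .$$
For $1\le q<\infty$ and $\boldsymbol x\in\mathcal X$, define the cost and the mean return
$$c_a(\boldsymbol x)=\frac1N\sum_{i=1}^N\|\boldsymbol x^i-\hat{\boldsymbol p}_a^i\|_q^q,\qquad m_a(\boldsymbol x)=\frac1N\sum_{i=1}^N\boldsymbol b_a^\top\boldsymbol x^i .$$
The function $c_a$ is convex and nonnegative with $c_a(\hat{\boldsymbol p}_a)=0$, and $m_a$ is linear. The problem to be solved, which is problem (5) of Yu et al. (2023), is
$$\gamma^\star=\min\Big\{\max_{a}m_a(\boldsymbol x_a)\ :\ \boldsymbol x_1,\dots,\boldsymbol x_A\in\mathcal X,\ \ \sum_a c_a(\boldsymbol x_a)\le\theta^q\Big\}.\tag{1}$$
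The minimum is attained by compactness.

This is the Bellman update for the type-$q$ Wasserstein ball with ground norm $L_q$ around the empirical distribution. Indeed, the expected return is linear in the kernel. By Jensen's inequality, the adversary loses nothing by sending each sample to a single point, its conditional mean. The minimax theorem for bilinear functions on compact convex sets then exchanges the policy and the adversary, which gives (1).

We use the constants
$$\underline\gamma=\max_a\min_k b_{ak},\qquad \bar\gamma=\max_a m_a(\hat{\boldsymbol p}_a),\qquad \Gamma=\bar\gamma-\underline\gamma,\qquad B=\max_{a,k}b_{ak},$$
$$W=\max\big\{|b_{ak}-\gamma|\ :\ a\in[A],\ k\in[S],\ \gamma\in[\underline\gamma,\bar\gamma]\big\}.$$
Since $m_a\ge\min_kb_{ak}$ and the samples are feasible in (1), we have $\underline\gamma\le\gamma^\star\le\bar\gamma\le B$. In particular, $W\ge B-\underline\gamma\ge\Gamma$. We assume $\Gamma>0$, as otherwise $\gamma^\star=\bar\gamma$ and the algorithm returns this value at once.

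## 4 Analysis of the Nested Bisection Method

For a trial level $\gamma$, put
$$L_a(\boldsymbol x,\alpha)=c_a(\boldsymbol x)+\alpha\,\big(m_a(\boldsymbol x)-\gamma\big).$$
Minimizing $L_a(\cdot,\alpha)$ over $\mathcal X$ separates into $N$ problems of the form
$$\min_{\boldsymbol p\in\Delta_S}\ \|\boldsymbol p-\hat{\boldsymbol p}\|_q^q+\alpha\,\boldsymbol b^\top\boldsymbol p .\tag{2}$$
For each action, fix $j(a)\in\arg\min_kb_{ak}$, and for $\gamma>\underline\gamma$ let
$$\bar\alpha_a=\frac{\max_i\|\boldsymbol e_{j(a)}-\hat{\boldsymbol p}_a^i\|_q^q}{\gamma-b_{aj(a)}} .$$

**Algorithm 1: Nested bisection (Yu et al., 2023).** The input is a pair of tolerances $\epsilon_1,\epsilon_2>0$.

1. Set $\ell=\underline\gamma$ and $u=\bar\gamma$.
2. While $u-\ell>\epsilon_1$, set $\gamma=(\ell+u)/2$ and perform (a) and (b).
   - (a) For each action $a$:
     - Set $\alpha^-=0$ and $\alpha^+=\bar\alpha_a$.
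     - While $\alpha^+-\alpha^->\epsilon_2$, find a minimizer $\boldsymbol y$ of $L_a(\cdot,\alpha)$ at $\alpha=(\alpha^-+\alpha^+)/2$. Set $\alpha^-=\alpha$ if $m_a(\boldsymbol y)>\gamma$, and $\alpha^+=\alpha$ if $m_a(\boldsymbol y)<\gamma$. In a tie, do either.
     - Set $\hat\alpha=(\alpha^-+\alpha^+)/2$ and $d_a=\min_{\boldsymbol x\in\mathcal X}L_a(\boldsymbol x,\hat\alpha)$.
   - (b) If $\sum_ad_a>\theta^q$, set $\ell=\gamma$. Otherwise set $u=\gamma$.
3. Return $\gamma'=(\ell+u)/2$.

This description, and the original bounds quoted below, are reconstructed from the proofs in the supplementary material of Yu et al. (2023). Our analysis allows any choice of minimizers.

The first result says what the number $d_a$ certifies.

**Proposition 4.1.** *At every trial level $\gamma$ and for every action $a$:*

1. *every $\boldsymbol x\in\mathcal X$ with $m_a(\boldsymbol x)\le\gamma$ has $c_a(\boldsymbol x)\ge d_a$;*
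2. *some $\boldsymbol x\in\mathcal X$ with $m_a(\boldsymbol x)\le\gamma$ has $c_a(\boldsymbol x)\le d_a+W\epsilon_2/2$.*

Thus a move of $\ell$ is always correct, and a move of $u$ is correct for a slightly larger budget. This yields the main theorem.

**Theorem 4.2.** *Let $1\le q<\infty$, $\theta>0$ and $\delta=AW\epsilon_2/2$. For arbitrary real vectors $\boldsymbol b_a$, the output of Algorithm 1 satisfies*
$$-\frac{\epsilon_1}2\ \le\ \gamma^\star-\gamma'\ \le\ \frac{\epsilon_1}2+\frac{\delta\,\Gamma}{\theta^q+\delta}.$$

**Corollary 4.2.1** (Theorem 4.4 of Yu et al., 2023). *If all $\boldsymbol b_a$ are nonnegative, then*
$$|\gamma'-\gamma^\star|\ \le\ \frac{\epsilon_1}2+\frac{A\epsilon_2\,(B-\underline\gamma)(B+\bar\gamma)}{\theta^q}.\tag{3}$$
*This remains true with the last term halved.*

Some sign condition is necessary for (3). Subtracting a large constant from all rewards makes its right-hand side negative. The original proof uses $|\gamma|\le\bar\gamma$ on $[\underline\gamma,\bar\gamma]$ and $|b_{ak}|\le B$. These weaker conditions also suffice here, because they give $W\le B+\bar\gamma$.

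We turn to the running time.

**Theorem 4.3.** *Let $1\le q<\infty$ and $\theta>0$, and suppose that a minimizer of (2) can be found in time $h_q(S)\ge S$.*

1. *Algorithm 1 runs in time*
$$\mathcal O\Big(h_q(S)\,NA\,\lg\frac{\Gamma}{\epsilon_1}\,\lg\frac1{\epsilon_1\epsilon_2}\Big).$$
2. *If its outer tolerance is replaced by $\max\{\epsilon_1,\,2\delta\Gamma/\theta^q\}$, it runs in time*
$$\mathcal O\Big(h_q(S)\,NA\,\lg\frac{\Gamma}{\epsilon_1}\,\lg\frac{\theta^q}{(\Gamma\epsilon_2)^2}\Big)$$
*and has error at most $\epsilon_1/2+2\delta\Gamma/\theta^q$. For nonnegative $\boldsymbol b_a$, it still satisfies (3) with the original $\epsilon_1$.*

Treat $\Gamma$ and $\theta^q$ as constants. Then part 1 for $\epsilon_2\le\epsilon_1$, and part 2 for all tolerances, give
$$\mathcal O\big(h_q(S)\,NA\,\lg\epsilon_1^{-1}\lg\epsilon_2^{-1}\big).$$
This is the bound in Theorem 4.5 of Yu et al. (2023), whose additive term $AS$ is absorbed.

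The qualification is needed because $\bar\alpha_a$, which the original count treats as a constant, depends on $\gamma$. For example, if $\theta^q\ge2A$, every trial moves $u$, so the $k$th trial level is $\underline\gamma+2^{-k}\Gamma$. For an action attaining $\underline\gamma$, the value $\bar\alpha_a$ then grows like $2^k$ unless its numerator vanishes. With $\epsilon_2$ fixed, the unmodified algorithm takes on the order of $\log^2\epsilon_1^{-1}$ inner steps.

## 5 Solving the Subproblems

The methods in this section are known. We include proofs so that the complexity results are self-contained.

### 5.1 The $L_1$ norm

**Proposition 5.1.** *Let $q=1$, $\alpha\ge0$ and $j\in\arg\min_kb_k$. A minimizer of (2) is obtained from $\hat{\boldsymbol p}$ by moving to coordinate $j$ all the mass at coordinates $k$ with $\alpha(b_k-b_j)>2$. This takes time $\mathcal O(S)$.*

An equivalent formula for the optimal value occurs in Ho et al. (2022, Proposition 4). No sorting is needed.

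### 5.2 The $L_2$ norm

**Proposition 5.2.** *For $q=2$, a minimizer of (2) can be found in time $\mathcal O(S\log S)$.*

As Yu et al. (2023) observe, this is a Euclidean projection onto the simplex; see Wang and Carreira-Perpiñán (2013). Theorem 4.3 therefore applies with $h_1(S)=\mathcal O(S)$ and $h_2(S)=\mathcal O(S\log S)$.

### 5.3 The $L_\infty$ norm

For $q=\infty$, the budget constraint in (1) is replaced by $\|\boldsymbol x_a^i-\hat{\boldsymbol p}_a^i\|_\infty\le\theta$ for all $a$ and $i$.

**Proposition 5.3.** *For $q=\infty$, the value $\gamma^\star$ can be computed exactly in time $\mathcal O(AS\log S+NAS)$.*

We use the greedy rule for interval constraints (Givan et al., 2000), started at the lower bounds. Algorithm 3 of Yu et al. (2023), as printed, starts at zero and can violate those bounds. For $\hat{\boldsymbol p}=(\frac13,\frac13,\frac13)$ and $\theta=\frac1{10}$, it returns a coordinate equal to $\frac2{15}$.

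## 6 Conclusion

The accuracy of nested bisection follows from two convex combinations, with no reference to optimal multipliers. The proof is constructive: it exhibits a feasible point of (1) whose objective value is within $\epsilon_1+\delta\Gamma/(\theta^q+\delta)$ of the optimum.

## A Appendix: Proofs

### A.1 Proofs for Section 4

**Proof of Proposition 4.1.** We drop the index $a$. Part 1 holds because $d\le L(\boldsymbol x,\hat\alpha)\le c(\boldsymbol x)$.

For part 2, let $\boldsymbol z$ minimize $L(\cdot,\hat\alpha)$. Let $\beta$ be the final $\alpha^+$ if $m(\boldsymbol z)>\gamma$, and the final $\alpha^-$ otherwise. Then
$$L(\boldsymbol z,\beta)=d+(\beta-\hat\alpha)\big(m(\boldsymbol z)-\gamma\big)\le d+W\epsilon_2/2 .$$
So it suffices to find $\boldsymbol x$ with $m(\boldsymbol x)\le\gamma$ and $c(\boldsymbol x)\le L(\boldsymbol z,\beta)$. If $m(\boldsymbol z)\le\gamma$ and $\beta=0$, take $\boldsymbol x=\boldsymbol z$.

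In all other cases there is a point $\boldsymbol y$ such that $L(\boldsymbol y,\beta)\le L(\boldsymbol z,\beta)$ and $\gamma$ lies between $m(\boldsymbol y)$ and $m(\boldsymbol z)$:

- If the inner loop has moved the chosen endpoint, take the minimizer computed at its last move.
- If it has not, then $\beta=\bar\alpha$ and $m(\boldsymbol z)>\gamma$. Take $\boldsymbol y=(\boldsymbol e_j,\dots,\boldsymbol e_j)$. Then $m(\boldsymbol y)=b_j<\gamma$, and the definition of $\bar\alpha$ gives $L(\boldsymbol y,\beta)\le0\le L(\boldsymbol z,\beta)$.

Choose $\boldsymbol x$ on the segment from $\boldsymbol y$ to $\boldsymbol z$ with $m(\boldsymbol x)=\gamma$. By convexity,
$$c(\boldsymbol x)=L(\boldsymbol x,\beta)\le\max\{L(\boldsymbol y,\beta),L(\boldsymbol z,\beta)\}=L(\boldsymbol z,\beta).\qquad\square$$

**Proof of Theorem 4.2.** Let $[\ell,u]$ be the final interval. At a trial level $\gamma\ge\gamma^\star$, Proposition 4.1(1) applied to an optimal solution of (1) gives $\sum_ad_a\le\theta^q$. So $\ell$ never moves to such a level, and $\ell\le\gamma^\star$.

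Next, there are points $\boldsymbol x_a\in\mathcal X$ with
$$\max_am_a(\boldsymbol x_a)\le u,\qquad\sum_ac_a(\boldsymbol x_a)\le\theta^q+\delta .$$
If $u$ has moved, Proposition 4.1(2) supplies them at its last move. Otherwise take $\boldsymbol x_a=\hat{\boldsymbol p}_a$.

Put $t=\delta/(\theta^q+\delta)$. By convexity, the points $(1-t)\boldsymbol x_a+t\hat{\boldsymbol p}_a$ have total cost at most $(1-t)(\theta^q+\delta)=\theta^q$, so they are feasible in (1). Hence
$$\ell\le\gamma^\star\le(1-t)u+t\bar\gamma\le u+t\Gamma .$$
Both $\ell$ and $u$ are within $\epsilon_1/2$ of $\gamma'$, which proves the theorem. $\square$

**Proof of Corollary 4.2.1.** All entries $b_{ak}$ and all levels in $[\underline\gamma,\bar\gamma]$ lie in $[0,B]$, so $W\le B\le B+\bar\gamma$. Together with $\Gamma\le B-\underline\gamma$, this gives
$$\frac{\delta\Gamma}{\theta^q}\le\frac{A\epsilon_2(B-\underline\gamma)(B+\bar\gamma)}{2\theta^q}.\tag{4}$$
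Now apply Theorem 4.2. $\square$

**Proof of Theorem 4.3.** The constants and the numerators of the $\bar\alpha_a$ take time $\mathcal O(NAS)$ to compute. There are $\mathcal O(\lg(\Gamma/\epsilon_1))$ trial levels, and each satisfies $\gamma-b_{aj(a)}\ge\gamma-\ell>\epsilon_1/2$. Two points of $\Delta_S$ differ by at most $1$ in each coordinate, so
$$\|\boldsymbol e_{j(a)}-\hat{\boldsymbol p}_a^i\|_q^q\le\|\boldsymbol e_{j(a)}-\hat{\boldsymbol p}_a^i\|_1\le2 .$$
Thus $\bar\alpha_a\le4/\epsilon_1$. Each action at each level therefore requires $\mathcal O(\lg(1/(\epsilon_1\epsilon_2)))$ minimizations of $L_a$, each of cost $\mathcal O(Nh_q(S))$. This proves part 1.

For part 2, the new tolerance $\epsilon_1'$ satisfies $\epsilon_1'\ge\epsilon_1$ and $\epsilon_1'\ge AW\Gamma\epsilon_2/\theta^q\ge\Gamma^2\epsilon_2/\theta^q$. Part 1 gives the running time. By Theorem 4.2, the error is at most
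$$\frac{\epsilon_1'}2+\frac{\delta\Gamma}{\theta^q}\le\frac{\epsilon_1}2+\frac{2\delta\Gamma}{\theta^q}.$$
For nonnegative $\boldsymbol b_a$, inequality (4) turns this into (3). $\square$

### A.2 Proofs for Section 5

**Proof of Proposition 5.1.** Put $g_k=\alpha(b_k-b_j)\ge0$. On the simplex, $\|\boldsymbol p-\hat{\boldsymbol p}\|_1=2\sum_k(\hat p_k-p_k)_+$. Since $(\hat p_k-p_k)_++p_k\ge\hat p_k$, the objective of (2) is
$$\alpha b_j+\sum_k\big[2(\hat p_k-p_k)_++g_kp_k\big]\ \ge\ \alpha b_j+\sum_k\min\{2,g_k\}\,\hat p_k .$$
The stated point attains equality in every term. $\square$

**Proof of Proposition 5.2.** Up to a constant, the objective is $\|\boldsymbol p-\boldsymbol w\|_2^2$, where $\boldsymbol w=\hat{\boldsymbol p}-\alpha\boldsymbol b/2$. The function $\tau\mapsto\sum_k(w_k-\tau)_+$ is continuous and piecewise linear with breakpoints $w_k$, and it decreases from $+\infty$ to $0$. Sorting $\boldsymbol w$ and keeping running sums finds a $\tau$ where it equals $1$, in time $\mathcal O(S\log S)$.

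The point $p_k=(w_k-\tau)_+$ lies in $\Delta_S$ and minimizes $\sum_k[(p_k-w_k)^2+2\tau p_k]$ over $\mathbb R_+^S$, coordinate by coordinate. On $\Delta_S$ this sum equals $\|\boldsymbol p-\boldsymbol w\|_2^2+2\tau$, so the point is optimal. $\square$

**Proof of Proposition 5.3.** The constraints separate over actions and samples, so
$$\gamma^\star=\max_a\frac1N\sum_{i=1}^N\min\big\{\boldsymbol b_a^\top\boldsymbol p:\ \boldsymbol p\in\Delta_S,\ \|\boldsymbol p-\hat{\boldsymbol p}_a^i\|_\infty\le\theta\big\}.$$
Consider one inner problem and drop the indices. Start at $p_k=(\hat p_k-\theta)_+$, which has total mass below $1$. In increasing order of $b_k$, raise each coordinate toward $\hat p_k+\theta$, and stop as soon as the total mass is $1$. This happens because $\sum_k(\hat p_k+\theta)>1$.

Let $\tau$ be the entry of $\boldsymbol b$ at the last coordinate raised. Coordinates with $b_k<\tau$ are at their upper bounds, and those with $b_k>\tau$ are at their lower bounds. Every feasible $\boldsymbol p'$ therefore satisfies $(b_k-\tau)(p'_k-p_k)\ge0$ for all $k$. Summing over $k$ gives $\boldsymbol b^\top\boldsymbol p'\ge\boldsymbol b^\top\boldsymbol p$.

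Each $\boldsymbol b_a$ is sorted once, after which each of the $NA$ inner problems takes time $\mathcal O(S)$. $\square$
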